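\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\st}{\,s.t.}
\newcommand{\sigp}[1]{\Sigma^{\text P}_{#1}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\U}{{\mathcal{U}}}

\begin{document}

\title{On the Undecidability of Robust Bilevel Optimization With Menus and One Uncertain Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study robust bilevel linear optimization with an uncertain
  follower's objective when the leader may offer a finite menu of
  decisions and let the follower choose. Under discrete uncertainty,
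  this problem belongs to NP. We show that a single objective
  coefficient ranging in an interval makes it EXP-complete for a binary
  leader and undecidable for a continuous leader. The latter holds in
  fixed dimension, and even for approximating the optimal value. For a
  mixed-binary leader, no algorithm can tell whether any menu improves
  on the usual robust counterpart. Undecidability persists for
  randomized mechanisms in finite two-player games with one private
  parameter.
\end{abstract}

\section{Introduction}

In a bilevel optimization problem, a \emph{leader} takes a decision, a
\emph{follower} reacts by solving his own optimization problem, and the
leader is rewarded according to this reaction. To predict the reaction,
she has to know what the follower wants, and she rarely knows this
exactly. The \emph{robust} approach describes her knowledge by an
uncertainty set of possible follower's objectives and evaluates each
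decision in its worst case; see~\cite{survey} for a survey.

Buchheim, Henke, and Hommelsheim~\cite{bhh} asked how much harder a
bilevel problem becomes through this lack of knowledge. In their model,
the leader chooses $x\in X\subseteq\R^p$, and the follower optimizes
over a set $Y(x)=\{y\in\R^n\mid Ay\le Bx+b\}$ that is non-empty and
bounded for all $x\in X$. For a leader's objective~$d$ and an
uncertainty set $\U\subseteq\R^n$, the robust counterpart is
\begin{equation}\label{eq:R}\tag{R}
\begin{aligned}
  \max_x~ & \min_{c\in\U}~d^\top y_c\\
  \st~ & x\in X\\
  & y_c\in\arg\max\,\{c^\top y\mid y\in Y(x)\}\;.
\end{aligned}
\end{equation}
For binary~$x$, they proved that~\eqref{eq:R} is NP-easy if $\U$ is
finite \emph{(discrete uncertainty)}, but can be $\sigp2$-hard if $\U$
is a box \emph{(interval uncertainty)} or the convex hull of a finite
set.

Problem~\eqref{eq:R} leaves one feature of the situation unused. The
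uncertain vector~$c$ is known to the other player, so the leader can ask
him for it. He will of course answer in his own interest: if she commits
to a rule that turns answers into decisions, he picks his favorite among
the decisions that the rule can produce. Asking thus amounts to offering
a \emph{menu} of decisions, and the leader's problem becomes
\begin{equation}\label{eq:M}\tag{M}
\begin{aligned}
  \sup_K~ & \min_{c\in\U}~d^\top y_c\\
  \st~ & K\subseteq X\text{ finite and non-empty}\\
  & y_c\in\arg\max\,\{c^\top y\mid y\in Y(x)\text{ for some }x\in K\}\;.
\end{aligned}
\end{equation}
We call the inner minimum the \emph{value} of~$K$. Problem~\eqref{eq:M}
has the same input as~\eqref{eq:R}, which is its restriction to $|K|=1$.
This restriction can be costly. For example, let $X=\{0,1\}$, let $Y(x)$
be the segment from $(0,0)$ to $(1-2x,1)$, and let $d=(0,1)$ and
$\U=[-1,1]\times\{\frac12\}$. Then \eqref{eq:R} has optimal value~$0$,
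while the menu $K=X$ has value~$1$.

Our aim is to answer the question of~\cite{bhh} for a leader who makes
use of this option. All data are rational. We call the leader
\emph{continuous} if $X$ is a polytope, and \emph{mixed-binary} if in
addition some of her variables are required to be binary. We speak of
\emph{one uncertain coefficient} if $\U$ is a box with only one side of
positive length. Ties in the follower's choice are resolved in favor of
the leader in the \emph{optimistic} setting and against her in the
\emph{pessimistic} setting. Unless stated otherwise, our results hold in
both settings.

In single-level robust optimization, preparing several solutions is
harmless. If the best of them can be selected once the objective is
known, and if $\U$ is a tractable convex set, then $n+1$ solutions in
dimension~$n$ suffice, and finding them is as easy as the certain
problem~\cite{minmaxmin}. We will see that~\eqref{eq:M} behaves very
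differently, already with one uncertain coefficient. For a binary
leader, as in~\cite{bhh}, it is EXP-complete (Theorem~\ref{thm:exp}).
Our main result is that it becomes \emph{undecidable} once the leader
has continuous variables, even if the numbers of variables and
constraints are bounded. For a mixed-binary leader, no algorithm can
tell whether some menu has value~$1$ or all menus have value~$0$
(Theorem~\ref{thm:mixed}). For a continuous leader, no algorithm can
distinguish optimal value~$1$ from optimal value at most $19/20$
(Theorem~\ref{thm:cont}). The exact problem remains undecidable in
finite games in which the leader may offer arbitrarily many lotteries
over her actions, and also if the worst case is replaced by the expected
value (Theorem~\ref{thm:random}). Under discrete uncertainty, in
contrast, the decision version of~\eqref{eq:M} belongs to NP
(Theorem~\ref{thm:discrete}).

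The lower bounds have a common source. A menu entry meant for one
scenario may attract the follower in other scenarios, where it harms the
leader. She must then outbid it by further entries, which may again
attract the wrong scenarios. We show that these dependencies can carry
out a computation, and that an interval has room for computations of any
length.

The complexity of~\eqref{eq:R} has also been studied for knapsack and
selection problems~\cite{knapsack,selection}, and general frameworks now
locate many robust and bilevel problems in the polynomial
hierarchy~\cite{gw,gow,landscape}. Sugishita and Carvalho~\cite{sc}
showed that bilevel linear programming is NP-complete with a single
leader's variable, by letting the follower extract finitely many ternary
digits of this variable. We use ternary digits as well, but unboundedly
many of them in fixed dimension. Menus are a standard tool in economics,
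and~\eqref{eq:M} is a worst-case variant of Myerson's generalized
principal-agent problem~\cite{myerson}, in which scenarios are called
types. For an explicit finite list of types, optimal randomized
mechanisms can be found in polynomial time~\cite{myerson,gan}, whereas
the deterministic problem is NP-hard~\cite{cs}. For types with many
independent coordinates, finding an optimal selling mechanism is
\#P-hard~\cite{ddt}. We are not aware of earlier EXP-hardness or
undecidability results for one-shot problems with a one-dimensional
type. Two ideas in our proofs are borrowed. Storing a word on a stack
and running a probabilistic automaton while removing it was used by
Etessami and Yannakakis~\cite{ey} for recursive Markov decision
processes, and the link between matrix products and self-similar
functions is classical~\cite{dl}.

\section{Interval uncertainty: binary leader}

We begin with the setting of~\cite{bhh}, where the dependencies between
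menu entries are easiest to see.

\begin{theorem}\label{thm:exp}
  Let $X=\{0,1\}^p$. Under interval uncertainty, it is EXP-complete to
  decide whether some menu has value at least a given number~$\omega$.
  Hardness holds with one uncertain coefficient.
\end{theorem}

\begin{proof}
  We first show membership. The polytopes $Y(x)$, $x\in X$, have
  exponentially many vertices in total. For all pairs $y\ne y'$ of such
  vertices, consider the hyperplanes $c^\top(y-y')=0$. Together with the
  bounds defining~$\U$, they partition $\U$ into exponentially many
  faces, and one point of each face can be computed in exponential time.
  For every menu, the follower's set of optimal vertices is constant on
  each face. We may thus replace $\U$ by these points.

  Call $x$ \emph{bad} for~$c$ if the optimistic or pessimistic response
  within~$Y(x)$ gives the leader less than~$\omega$. Start with $K=X$.
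  While $K$ is non-empty and has value less than~$\omega$, choose a
  worst scenario~$c$ and delete from~$K$ an entry~$x$ that is optimal
  for the follower and bad for~$c$. In every menu $K'\subseteq K$
  containing~$x$, the entry~$x$ is still optimal, and all optimal
  entries were already optimal in~$K$. Hence $K'$ has value less
  than~$\omega$, too. A menu of value at least~$\omega$ therefore exists
  if and only if the procedure stops with $K\neq\emptyset$.

  For hardness, we use that every language in EXP is decided by an
  alternating Turing machine in polynomial space~\cite{cks}. We may
  assume that all computation paths are finite and that each non-halting
  configuration has two successors. For a given input, encode the
  configurations by numbers in $\{0,\dots,2^r-1\}$, with $r$ polynomial.
  The leader's decision $x\in\{0,1\}^{r+1}$ consists of such a
  number~$v_0(x)$ and one further bit. If $v_0(x)$ is a universal
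  configuration, let $v_1(x)$ and $v_2(x)$ be its successors. If it is
  existential, let both be the successor selected by the bit. If it is
  halting and accepting, let both be $v_0(x)$, and in all remaining
  cases let both be~$2^r$. Finally, $v_3(x)$ is always the initial
  configuration.

  Call a menu~$K$ \emph{closed} if, for all $x\in K$ and
  $k\in\{1,2,3\}$, there is an $x'\in K$ with $v_0(x')=v_k(x)$. If the
  machine accepts, the reachable configurations that lead to acceptance,
  with suitable bits, form a closed menu. Conversely, if $K$ is closed,
  induction from the halting configurations shows that every reachable
  configuration $v_0(x)$ with $x\in K$ leads to acceptance, and the
  initial configuration is among these.

  A circuit of polynomial size computes the bits of all $v_k(x)$ and
  $v_k(x)^2$. As in~\cite{jeroslow,bhh}, we represent its gates by
  follower's variables and linear constraints that determine them for
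  binary~$x$. The follower also has variables $z_0,\dots,z_3\ge0$ with
  sum~$1$. The product~$u$ of $z_k$ and an output bit~$o$ is described
  exactly by $0\le u\le o$ and $o+z_k-1\le u\le z_k$. We can thus define
  a variable $y_0=2\sum_k v_k(x)z_k$ and let the follower maximize the
  linear objective
  \[
    \theta y_0-\sum_k v_k(x)^2z_k+\tfrac12z_0
    \;=\;\theta^2-\sum_k\bigl(\theta-v_k(x)\bigr)^2z_k+\tfrac12z_0\;,
  \]
  where $\theta\in[0,2^r]$ is uncertain. The leader's objective
  is~$z_0$.

  In a closed menu, each option $k\neq0$ of an entry is strictly worse
  for the follower than option~$0$ of some entry, so the value is~$1$.
  If $K$ is not closed, let $\theta=v_k(x)$ be a missing number. The
  follower obtains $\theta^2$ from option~$k$ of~$x$ and at most
  $\theta^2-\frac12$ from option~$0$ of any entry, so the value is~$0$.
\end{proof}

Since $\text{P}\neq\text{EXP}$, this excludes a polynomial-time
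algorithm without any unproven assumption.

\section{Interval uncertainty: continuous variables}\label{sec:cont}

If the leader has continuous variables, there is no obvious bound on the
size of a menu. Our reductions now start from the following problem. For
a word $w=a_1\cdots a_k\in\{0,1\}^*$, possibly empty, we write
$S_w=S_{a_1}\cdots S_{a_k}$.

\medskip

(PFA) Given row-stochastic matrices $S_0,S_1\in\mathbb Q^{20\times20}$
and a vector $\beta\in\mathbb Q^{20}$, decide whether $(S_w\beta)_1>0$
for some word~$w$.

\medskip

This is the emptiness problem for probabilistic finite automata with
start state~$1$, where $\beta$ is the indicator vector of the accepting
state with the cutpoint subtracted from each entry. It is undecidable by
a result of Hirvensalo~\cite{hirvensalo}, in the form proved
in~\cite[Theorem~6]{rote}. We add an isolated absorbing state~$0$ with
$\beta_0=0$, so that $(S_w\beta)_0=0$ for all~$w$.

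We first show that menus can express certain systems of inequalities
between functions. A \emph{system} has unknown functions
$f=(f_1,\dots,f_N)$ on~$[0,1]$ and finitely many \emph{conditions}. Each
condition bounds one unknown~$f_j$ and reads
\[
  f_j(\sigma(s))\le\min_t\,t[f](s)\qquad\text{or}\qquad
  f_j(\sigma(s))\le\max_t\,t[f](s)\qquad\text{for all }s\in[0,1]\;,
\]
where $t$ runs over finitely many \emph{terms}, two in case of a
maximum. A term has the form
\[
  t[f](s)=\lambda(s)+\sum_{k\neq j}\mu_kf_k(\tau(s))\;,\qquad
  \mu_k\ge0\;,\quad\tfrac19\le\sum_{k\ne j}\mu_k\le9\;.
\]
All data are rational, the maps $\lambda,\sigma,\tau$ are affine,
$\sigma$ and $\tau$ map $[0,1]$ into itself, and $\sigma$ is strictly
increasing. We require that no unknown occurs in two terms of the same
condition, and that different conditions bounding the same unknown have
disjoint ranges $\sigma([0,1])$.

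A condition with a minimum, which includes the case of a single term,
has one \emph{rule}, consisting of all its terms. A condition with a
maximum has two rules, consisting of one term each. A tuple~$f$
\emph{obeys} a rule \emph{with slack~$\delta$} if
$f_j(\sigma(s))+\delta\le t[f](s)$ for all $s\in[0,1]$ and all terms~$t$
of the rule. If no slack is mentioned, it is~$0$.

We place the domains of the unknowns side by side in the interval
$\Theta=[2,2N+1]$, which will be the range of the uncertain
coefficient~$\theta$. The $j$-th \emph{block} is $[2j,2j+1]$, and we
identify a function~$\varphi$ on the blocks with the tuple given by
$\varphi_j(s)=\varphi(2j+s)$. The \emph{window} of a condition is the
interval $J=2j+\sigma([0,1])$, and we also refer to the rules of this
condition as the rules of~$J$. The windows are pairwise disjoint.

\begin{lemma}\label{lem:envelope}
  Let $f$ be the pointwise maximum of finitely many tuples of continuous
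  functions. Assume that, at every interior point of every window~$J$,
  the maximum is attained by a tuple that obeys a rule of~$J$. Then $f$
  satisfies all conditions.
\end{lemma}

\begin{proof}
  For $s\in(0,1)$, take such a tuple~$\varphi$ at the point
  $2j+\sigma(s)$. As the coefficients~$\mu_k$ are non-negative, we have
  $f_j(\sigma(s))=\varphi_j(\sigma(s))\le t[\varphi](s)\le t[f](s)$ for
  all terms of the rule. So the condition holds at~$s$, and by
  continuity it also holds for $s\in\{0,1\}$.
\end{proof}

For the converse direction, we approximate a solution by functions from
a finite-dimensional set. The endpoints of all blocks and windows divide
$\Theta$ into closed intervals $C_1,\dots,C_r$, the \emph{cells}. Every
window is a cell. Let $H=11$, and let $V$ be the set of continuous
functions $\Theta\to[0,H]$ that are affine on each cell. Taking the
values at the endpoints of the cells as coordinates, we regard $V$ as a
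cube. For a window~$J$, let $\chi_J\in V$ be $1$ at the endpoints of~$J$
and $0$ at all other endpoints. It equals $1$ on~$J$ and vanishes on all
other windows.

A \emph{certificate with slack} $\delta\in[0,1]$ is a tuple~$f$ of
convex, continuously differentiable functions with two properties.
First, all their tangents take values in $[0,10]$ on~$[0,1]$. Second,
for each condition and each $s_0\in[0,1]$, the tuple obtained by
replacing $f_j$ with its tangent at~$\sigma(s_0)$ obeys some rule of the
condition with slack~$\delta$. By convexity, the second property holds
for a condition whenever $f$ itself obeys one of its rules with
slack~$\delta$.

\begin{lemma}\label{lem:tangents}
  Let $f$ be a certificate with slack~$\delta$, and let $\eta>0$. For
  every window~$J$, there is a finite set $\Phi_J\subseteq V$ with
  $\max_{\varphi\in\Phi_J}\varphi\ge f-\eta$ on~$J$ such that each
  $\varphi\in\Phi_J$ takes values in~$[0,10]$, satisfies $\varphi\le f$
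  on all blocks, and obeys a rule of~$J$ with slack~$\delta$.
\end{lemma}

\begin{proof}
  Fix $s_0\in[0,1]$. Let $\varphi_j$ be the tangent of~$f_j$
  at~$\sigma(s_0)$, and take the rule provided by the certificate. For
  each of its terms~$t$, the function $t[f]-\varphi_j\circ\sigma$ is
  convex, differentiable, and at least~$\delta$ on~$[0,1]$. Let $s_t$ be
  a minimizer. For each unknown~$f_k$ occurring in~$t$, let $\varphi_k$
  be its tangent at~$\tau(s_t)$. Then $t[\varphi]-\varphi_j\circ\sigma$
  is the tangent of $t[f]-\varphi_j\circ\sigma$ at~$s_t$. By first-order
  optimality, it is at least~$\delta$ on all of~$[0,1]$.

  These choices do not conflict, since no unknown occurs twice. Set
  $\varphi_k=0$ for all remaining~$k$, and interpolate linearly between
  the blocks. The resulting $\varphi\in V$ has the three required
  properties and exceeds $f-\eta$ near $2j+\sigma(s_0)$. By compactness
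  of~$J$, finitely many values of~$s_0$ suffice.
\end{proof}

Next we turn functions in~$V$ into decisions of the leader. In a
\emph{game}, the leader has actions $i=1,\dots,p$ and the follower has
actions $l=1,\dots,r$. She receives~$d_{il}$, and he receives
$\alpha_{il}+\theta\alpha'_{il}$. She chooses a probability vector~$x$
in the simplex $\Delta\subseteq\R^p$, and he solves
\begin{equation}\label{eq:G}\tag{G}
\begin{aligned}
  \max_y~ & \theta y_0+\textstyle\sum_{i,l}\alpha_{il}y_{il}\\
  \st~ & y_0=\textstyle\sum_{i,l}\alpha'_{il}y_{il}\\
  & \textstyle\sum_l y_{il}=x_i\;,\quad y_{il}\ge0\quad\text{for all }i,l\;.
\end{aligned}
\end{equation}
Her objective is $d^\top y=\sum_{i,l}d_{il}y_{il}$. With
$\theta\in\Theta$, this is a bilevel problem of our form with one
uncertain coefficient.

\begin{lemma}\label{lem:game}
  Let $\varphi^1,\dots,\varphi^p\in V$ be rational, and let each
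  index~$i$ be assigned to at most one window. For $x\in\Delta$, write
  $\varphi^x=\sum_ix_i\varphi^i$, and let $x(J)$ be the total weight of
  the indices assigned to~$J$. One can compute a game with
  $d_{il}\in\{0,1\}$ such that, for all $x\in\Delta$ and
  $\theta\in\Theta$, the following hold.
  \begin{enumerate}
  \item[(a)] The optimal value of~\eqref{eq:G} is
    $\Gamma(\theta)+\varphi^x(\theta)$, where $\Gamma$ does not depend
    on~$x$.
  \item[(b)] Let $y$ be optimal in~\eqref{eq:G}. If $\theta$ lies in no
    window, then $d^\top y=1$. If $\theta$ lies in the window~$J$, then
    $d^\top y\ge x(J)$, with equality in the interior of~$J$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Choose a rational continuous function~$\Gamma$, affine on each cell,
  whose slopes grow so fast that the slopes of every $\Gamma+\varphi^i$
  strictly increase from cell to cell. Let
  $\alpha_{il}+\theta\alpha'_{il}$ be the affine function that agrees
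  with $\Gamma+\varphi^i$ on~$C_l$. Its maximum over~$l$ is
  $\Gamma(\theta)+\varphi^i(\theta)$, attained exactly for those~$l$
  with $\theta\in C_l$. This gives~(a), and it shows that an optimal~$y$
  only uses cells containing~$\theta$. Set $d_{il}=0$ if $C_l$ is a
  window to which $i$ is not assigned, and $d_{il}=1$ otherwise. As the
  windows are disjoint, (b) follows.
\end{proof}

For a rule~$\rho$, let $Z_\rho$ be the set of all $\varphi\in V$ that
obey~$\rho$. Both sides of the defining inequalities are piecewise
affine in~$s$, with finitely many rational breakpoints that do not
depend on~$\varphi$. Hence $Z_\rho$ is a rational polytope, and we can
compute its vertices. The \emph{game of a system} is obtained from
Lemma~\ref{lem:game} by creating one action for each rule~$\rho$ and
each vertex of~$Z_\rho$, and assigning it to the window of~$\rho$. We
write $x(\rho)$ for the total weight of the actions created for~$\rho$.
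The functions~$\varphi^x$ with $x(\rho)=1$ are then exactly the elements
of~$Z_\rho$.

It remains to encode an automaton in a system. Let $T_0(s)=s/3$ and
$T_1(s)=(s+2)/3$. For $w=a_1\cdots a_k$, let
$T_w=T_{a_1}\circ\dots\circ T_{a_k}$ and $s_w=T_w(\frac12)$. The
intervals $I_w=T_w((\frac13,\frac23))$ are the gaps of the Cantor set,
so they are pairwise disjoint. We store the vector $S_w\beta$ as a small
deviation from the parabola $Q(s)=s^2+3$ at the point $s_w\in I_w$. The
parabola is suitable because
\[
  \lambda_a(s)=Q(T_a(s))-\tfrac19Q(s)
\]
is affine for $a\in\{0,1\}$. For each state~$q$, we introduce unknowns
$f_q$ and $\bar f_q$ with the conditions
\begin{align}
  f_q(T_a(s)) &\le \lambda_a(s)+\tfrac19\textstyle\sum_{q'}(S_a)_{qq'}\bar f_{q'}(s)
    \qquad\text{for }a\in\{0,1\}\;,\label{eq:step}\\
  f_q(\tfrac12+\tfrac s{10}) &\le s+\tfrac89\bigl(Q(\tfrac12)+\beta_q\bigr)
    +\tfrac19\bar f_q(\tfrac12)\;,\label{eq:seed}\\
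  \bar f_q(s) &\le f_q(s)\;.\label{eq:copy}
\end{align}
The ranges $[0,\frac13]$, $[\frac23,1]$, and $[\frac12,\frac35]$ of the
conditions bounding~$f_q$ are disjoint, as required.

Fix once and for all a smooth function $\psi\ge0$ with compact support
in $(\frac13,\frac23)$ and $\psi(\frac12)=1$. After scaling~$\beta$ by a
positive rational, we may assume $\|\beta\|_\infty\max|\psi''|\le1$. Let
$\psi_w=9^{-|w|}\psi\circ T_w^{-1}$ on~$I_w$ and $\psi_w=0$ elsewhere,
and define
\[
  f_q^*=Q+\sum_w\,(S_w\beta)_q\,\psi_w\;.
\]

\begin{lemma}\label{lem:automaton}
  \begin{enumerate}
  \item[(a)] If some functions satisfy \eqref{eq:step}--\eqref{eq:copy}
    up to an additive error $\varepsilon\ge0$, then
    $f_q(s_w)\le Q(s_w)+9^{-|w|}(S_w\beta)_q+2\varepsilon$ for all $q$
    and~$w$.
  \item[(b)] Each $f_q^*$ is convex and continuously differentiable, and
    its tangents take values in~$[1,5]$ on~$[0,1]$. This remains true if
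    the sum is restricted to any set of words.
  \item[(c)] For $\delta\ge0$, the functions $f_q=f_q^*-2\delta$ and
    $\bar f_q=f_q^*-3\delta$ obey \eqref{eq:step}--\eqref{eq:copy} with
    slack~$\delta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Combining \eqref{eq:seed} at $s=0$ with~\eqref{eq:copy} yields
  $f_q(\frac12)\le Q(\frac12)+\beta_q+\frac{10}8\varepsilon$, which
  settles the empty word. If the claim holds for~$w$, then
  \eqref{eq:step} and \eqref{eq:copy} at $s=s_w$ give it for the
  word~$aw$, with an error of at most
  $\varepsilon+\frac19(\varepsilon+2\varepsilon)\le2\varepsilon$.

  (b) The functions~$\psi_w$ have disjoint supports and satisfy
  $\max|\psi_w''|=\max|\psi''|$ and
  $\max|\psi_w'|=3^{-|w|}\max|\psi'|$. Moreover,
  $\|S_w\beta\|_\infty\le\|\beta\|_\infty$. If the sum is truncated at
  any word length, we thus obtain a function with second derivative
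  in~$[1,3]$, and these functions converge uniformly together with their
  first derivatives. The limit is convex and has a $3$-Lipschitz
  derivative, with value~$3$ and slope~$0$ at the point~$0$. Its values
  lie in $[3,\frac92]$, and each tangent lies below it by at
  most~$\frac32$.

  (c) We have $\psi_{aw}\circ T_a=\frac19\psi_w$, and the functions
  $\psi_v$ of all words~$v$ not starting with~$a$ vanish on
  $T_a([0,1])$. For $\delta=0$, condition~\eqref{eq:step} therefore
  holds with equality. Condition~\eqref{eq:seed} holds because
  $f_q^*(\frac12)=Q(\frac12)+\beta_q$ and the slope of~$f_q^*$ is at
  most~$3$. For $\delta>0$, the shifts create a slack of
  $2\delta-\frac13\delta$ in these conditions and of~$\delta$
  in~\eqref{eq:copy}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:mixed}
  For a mixed-binary leader and one uncertain coefficient, it is
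  undecidable whether the optimal value of~\eqref{eq:M} is $0$ or~$1$,
  given that it is one of the two. This holds even if \eqref{eq:R} has
  optimal value~$0$ and the numbers of variables and constraints are
  bounded by an absolute constant.
\end{theorem}

\begin{proof}
  The $2^k$ points $s_w$ with $|w|=k$ have mean~$\frac12$ and variance
  $\frac18(1-9^{-k})$, so that
  \[
    \gamma=\sum_w4^{-|w|}Q(s_w)
    =\sum_{k\ge0}2^{-k}\bigl(\tfrac{27}8-\tfrac18\,9^{-k}\bigr)
    =\tfrac{225}{34}
  \]
  is rational. Given an instance of PFA, we extend
  \eqref{eq:step}--\eqref{eq:copy} by unknowns $h,g,g_0,g_1,e$ and the
  conditions
  \begin{equation}\label{eq:exists}
  \begin{aligned}
    h(s)&\le\max\{f_0(s),f_1(s)\}\;, &\qquad
    g(s)&\le h(s)+\tfrac14g_0(s)+\tfrac14g_1(s)\;,\\
    g_a(s)&\le g(T_a(s))\quad\text{for }a\in\{0,1\}\;, &
    e(s)&\le g(\tfrac12)-\gamma\;.
  \end{aligned}
  \end{equation}
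  Consider the game of this system, with
  \[
    X=\{x\in\Delta\mid x(\rho)\in\{0,1\}\text{ for all rules }\rho\}\;,
  \]
  where the sums $x(\rho)$ are represented by binary variables. The
  cells and the number of inequalities describing each~$Z_\rho$ do not
  depend on the instance of PFA. Hence the number of actions is bounded.
  Every $x\in X$ has $x(J)=0$ for all windows but one, so \eqref{eq:R}
  has optimal value~$0$ by Lemma~\ref{lem:game}(b).

  Assume first that $(S_w\beta)_1\le0$ for all~$w$. We claim that the
  system has no solution consisting of non-negative continuous functions
  with finitely many affine pieces. In such a solution,
  Lemma~\ref{lem:automaton}(a) would give $h(s_w)\le Q(s_w)$ for
  all~$w$. Moreover, we have
  $g(s)\le h(s)+\frac14g(T_0(s))+\frac14g(T_1(s))$. Iterating this
  inequality and using that $g$ is bounded and $e\ge0$, we obtain
  \[
    \gamma\le g(\tfrac12)\le\sum_w4^{-|w|}h(s_w)
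    \le\sum_w4^{-|w|}Q(s_w)=\gamma\;.
  \]
  Thus $h$ agrees with $Q$ at the infinitely many points~$s_w$. But each
  affine piece of~$h$ meets the parabola at most twice, which proves the
  claim.

  Suppose that some menu~$K$ has a positive value in the optimistic
  setting. If $\theta$ is in the interior of a window~$J$, then by
  Lemma~\ref{lem:game} some $x\in K$ maximizing $\varphi^x(\theta)$ has
  $x(J)>0$. Since $x\in X$, this means $\varphi^x\in Z_\rho$ for a
  rule~$\rho$ of~$J$. By Lemma~\ref{lem:envelope}, the tuple
  $\max_{x\in K}\varphi^x$ solves the system, contradicting the claim.
  So all menus have value~$0$, in both settings.

  Assume now that $(S_w\beta)_1>0$ for some word~$w$. Define
  \[
    h^*=Q+(S_w\beta)_1\psi_w\;,\qquad
    g^*=\sum_{v\in\{0,1\}^*}4^{-|v|}\,h^*\circ T_v\;.
  \]
  Every tangent of~$h^*$ is a tangent of~$f_1^*$ (at points of~$I_w$) or
  of $f_0^*=Q$ (at all other points). Furthermore,
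  $g^*=h^*+\frac14g^*\circ T_0+\frac14g^*\circ T_1$ and
  $g^*(\frac12)>\gamma$. Lemma~\ref{lem:automaton}(b) applies to~$h^*$,
  and the weights $4^{-|v|}$ sum to~$2$. Hence $g^*$ is convex and
  continuously differentiable, with tangents taking values in~$[2,10]$.
  Let $\delta=\frac1{10}\min\{1,g^*(\frac12)-\gamma\}>0$. The functions
  of Lemma~\ref{lem:automaton}(c), together with
  \[
    h=h^*-3\delta\;,\qquad g=g^*-9\delta\;,\qquad
    g_a=g^*\circ T_a-10\delta\;,\qquad e=0\;,
  \]
  then form a certificate with slack~$\delta$. Indeed, each tangent
  of~$h$ lies at least~$\delta$ below $f_0$ or at least~$\delta$
  below~$f_1$, and the other conditions in~\eqref{eq:exists} hold with
  slack~$\delta$ by substitution.

  Apply Lemma~\ref{lem:tangents} with $\eta=\delta/2$. For each
  window~$J$ and each $\varphi\in\Phi_J$, the function
  $\varphi+\delta\chi_J$ belongs to~$V$ and still obeys a rule~$\rho$
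  of~$J$. It thus equals $\varphi^x$ for some $x\in X$ with $x(\rho)=1$.
  Let $K$ consist of one such~$x$ for each $J$ and~$\varphi$. For
  $\theta\in J$, some entry built for~$J$ exceeds the certificate
  at~$\theta$ by at least~$\delta/2$, while no entry built for another
  window exceeds it. So the follower must choose an entry with $x(J)=1$.
  By Lemma~\ref{lem:game}(b), the menu~$K$ has value~$1$ in both
  settings.
\end{proof}

For a given number~$k$, the existence of a menu with at most $k$ entries
and positive value is a first-order statement over the reals, and hence
decidable~\cite{tarski}. This implies

\begin{corollary}\label{cor:size}
  In the setting of Theorem~\ref{thm:mixed}, no computable function of
  the input length bounds the size of the smallest menu that improves
  on~\eqref{eq:R}, in those instances where such a menu exists.
\end{corollary}

The binary variables can be removed at the price of a smaller gap. It is
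not enough to penalize fractional values in the leader's objective,
since an arbitrarily small violation of the conditions would help her.
Instead, we make a fractional entry more attractive in the scenarios for
which it is not meant.

\begin{theorem}\label{thm:cont}
  For a continuous leader and one uncertain coefficient, it is
  undecidable whether the optimal value of~\eqref{eq:M} is $1$ or at
  most $\frac{19}{20}$, given that one of the two holds. This is true
  even if $X$ is a simplex, the leader's objective takes values
  in~$[0,1]$, and the numbers of variables and constraints are bounded
  by an absolute constant.
\end{theorem}

\begin{proof}
  We use the same game as before, now with $X=\Delta$. Let $x[j]$ be the
  sum of $x(J)$ over the windows in block~$j$, and define
  \[
    \nu(x)=\min_\rho\bigl(1-x(\rho)\bigr)\;,\qquad
    \pi_j(x)=\min\bigl\{20H(1-x[j]),\;200H\nu(x)\bigr\}\;.
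  \]
  The follower receives new variables $z_j,u_j\ge0$ for $j=1,\dots,N$,
  subject to $\sum_jz_j=1$, $u_j\le20Hz_j$, and $u_j\le\pi_j(x)$. The
  last constraint is a list of linear inequalities, because $\pi_j$ is a
  minimum of affine functions. The leader's objective does not change.
  With $m_j=2j+\frac12$, we add
  \[
    \sum_j\bigl(u_j+20H(2\theta m_j-m_j^2)z_j\bigr)
  \]
  to the follower's objective. The part multiplied by~$\theta$ is
  included in the equation for~$y_0$, so there is still only one
  uncertain coefficient.

  If $\theta$ lies in block~$j$, then
  $(\theta-m_k)^2\ge(\theta-m_j)^2+2$ for all $k\neq j$. Moving weight
  from $z_j$ to~$z_k$ thus costs at least $40H$ per unit and gains at
  most~$20H$, so the follower sets $z_j=1$ and $u_j=\pi_j(x)$. On the
  blocks, he therefore compares menu entries by the tuples
  $\tilde\varphi^x$ given by $\tilde\varphi^x_j=\varphi^x_j+\pi_j(x)$.

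  For a yes-instance of PFA, all entries of the menu constructed above
  have $\nu(x)=0$, so this menu still has value~$1$. For a no-instance,
  we show that $\tilde\varphi^x$ obeys a rule of~$J$ whenever
  $x(J)\ge\frac{19}{20}$. By Lemma~\ref{lem:envelope}, a menu~$K$ of
  value greater than $\frac{19}{20}$ would then yield the solution
  $\max_{x\in K}\tilde\varphi^x$ of the system, which the claim in the
  previous proof excludes.

  So let $J$ lie in block~$j$, and let $\kappa=1-x(J)\le\frac1{20}$ and
  $\nu=\nu(x)$. Since $J$ has at most two rules, a rule~$\rho$ of
  largest weight belongs to~$J$. Thus $\kappa\le\nu=1-x(\rho)$.
  Normalizing the part of~$x$ that belongs to~$\rho$ gives a function
  $\varphi\in Z_\rho$ with $|\varphi^x-\varphi|\le H\nu$. We have
  $\pi_j(x)\le20H\kappa$ and, for $k\neq j$,
  \[
    \pi_k(x)\ge\min\{20H(1-\kappa),\,200H\nu\}\ge10H\nu+180H\kappa\;.
  \]
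  With $D=H\nu+20H\kappa$, it follows that
  $\tilde\varphi^x_j\le\varphi_j+D$ and
  $\tilde\varphi^x_k\ge\varphi_k+9D$ for all $k\neq j$. The coefficients
  of each term sum to at least~$\frac19$, so $\tilde\varphi^x$
  obeys~$\rho$.
\end{proof}

\section{Interval uncertainty: randomizing leader}

The last two proofs use that menus are finite and that the leader cannot
mix her decisions freely. We now drop both restrictions and consider a
plain game~\eqref{eq:G} with $X=\Delta$. A menu entry is then an
arbitrary lottery over the leader's finitely many actions.

\begin{theorem}\label{thm:random}
  For games with a bounded number of actions, leader's payoffs
  in~$\{0,1\}$, and $X=\Delta$, it is undecidable whether the optimal
  value of~\eqref{eq:M} equals~$1$. This remains true if all non-empty
  compact sets $K\subseteq\Delta$ are allowed as menus, and if the worst
  case is replaced by the expectation over a uniformly distributed
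  $\theta\in\Theta$.
\end{theorem}

\begin{proof}
  Replacing $\beta$ by $-\beta$ in PFA, we see that it is undecidable
  whether $(S_w\beta)_1\ge0$ for all~$w$. This time we extend
  \eqref{eq:step}--\eqref{eq:copy} by unknowns $g,g_0,g_1,e$ and the
  conditions
  \begin{equation}\label{eq:forall}
  \begin{gathered}
    g(s)\le\min\bigl\{f_1(s),\;9g_0(s)-9\lambda_0(s),\;9g_1(s)-9\lambda_1(s)\bigr\}\;,\\
    g_a(s)\le g(T_a(s))\quad\text{for }a\in\{0,1\}\;,\qquad
    e(s)\le g(\tfrac12)-Q(\tfrac12)\;.
  \end{gathered}
  \end{equation}
  Every window now has a single rule. We apply Lemma~\ref{lem:game} to
  the actions of the game of this system and to one extra action for
  each window~$J$, which has the function~$\chi_J$ and is assigned to no
  window. Among the variants in the theorem, the optimal value is
  smallest for finite menus in the pessimistic worst case, and largest
  for compact menus in optimistic expectation. It suffices to bound
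  these two.

  Assume that $(S_w\beta)_1\ge0$ for all~$w$, so that $f_1^*\ge Q$. Then
  $f_q=\bar f_q=f_q^*$, $g=Q$, $g_a=Q\circ T_a$, and $e=0$ form a
  certificate~$f$ with slack~$0$. Let $\varepsilon\in(0,1)$ and apply
  Lemma~\ref{lem:tangents} with $\eta=\varepsilon/2$. For each
  window~$J$ and each $\varphi\in\Phi_J$, we put into the menu a
  lottery~$x$ with
  \[
    \varphi^x=(1-\varepsilon)\varphi+\varepsilon\chi_J\;,\qquad
    x(J)=1-\varepsilon\;.
  \]
  For $\theta\in J$, some entry built for~$J$ has
  $\varphi^x(\theta)>(1-\varepsilon)f(\theta)$, and no entry built for
  another window has this property. Hence the pessimistic value of the
  menu is at least $1-\varepsilon$, and the optimal value
  of~\eqref{eq:M} is~$1$.

  Conversely, assume that for every $\varepsilon\in(0,1)$ some compact
  menu~$K$ has an optimistic expected value of at least
  $1-\varepsilon^2$. Let $f=\max_{x\in K}\varphi^x$. By Markov's
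  inequality, the leader receives at least $1-\varepsilon$ outside a set
  of scenarios of probability at most~$\varepsilon$. Let
  $\theta=2j+\sigma(s)$ lie outside this set and in the interior of a
  window~$J$ with rule~$\rho$. Then some $x\in K$ satisfies
  $\varphi^x(\theta)=f(\theta)$ and $x(J)\ge1-\varepsilon$. So there is
  a $\varphi\in Z_\rho$ with $|\varphi^x-\varphi|\le H\varepsilon$, and
  for each term~$t$ of~$\rho$ we get
  \[
    f_j(\sigma(s))\le\varphi_j(\sigma(s))+H\varepsilon
    \le t[\varphi](s)+H\varepsilon\le t[f](s)+10H\varepsilon\;.
  \]
  For small~$\varepsilon$, every point of~$J$ is within distance
  $O(\varepsilon)$ of such a~$\theta$. All functions in~$V$, and
  hence~$f$, have a common Lipschitz constant. Thus $f$ satisfies all
  conditions up to an error $\varepsilon'=O(\varepsilon)$, where the
  hidden constant does not depend on~$K$.

  Consider the component~$g$ of this tuple, and let $G=g-Q$. Since
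  $e\ge0$, the conditions~\eqref{eq:forall} give
  $G(\frac12)\ge-\varepsilon'$ and $G(s)\le9G(T_a(s))+10\varepsilon'$.
  By induction, $G(s_w)\ge-2\varepsilon'$ for all~$w$. Together with
  Lemma~\ref{lem:automaton}(a), this yields
  \[
    -2\varepsilon'\le G(s_w)\le f_1(s_w)-Q(s_w)+\varepsilon'
    \le9^{-|w|}(S_w\beta)_1+3\varepsilon'\;.
  \]
  Letting $\varepsilon\to0$ for each fixed word~$w$ shows
  $(S_w\beta)_1\ge0$.
\end{proof}

\begin{remark}
  In the generalized principal-agent problem, as formulated
  in~\cite{gan}, the follower reports~$\theta$, the leader draws her
  action from a lottery that depends on the report, and reporting the
  truth must be optimal. The closure of the set of these lotteries is a
  compact menu in which the same choices remain optimal, and every
  compact menu defines such a mechanism. Theorem~\ref{thm:random}
  therefore shows that this problem is undecidable for a bounded number
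  of actions and a single uniformly distributed parameter that enters
  the follower's payoff linearly. In our games, the follower's best
  actions depend only on~$\theta$, so it does not matter whether he sees
  the outcome of the lottery before acting.
\end{remark}

\section{Discrete uncertainty}

For finitely many scenarios, the chains of dependencies used above
cannot be long. The following upper bounds combine standard arguments:
guessing optimal bases, as in~\cite{buchheim}, and Myerson's linear
program~\cite{myerson,gan}.

\begin{theorem}\label{thm:discrete}
  Let $\U$ be an explicit finite list, and let the leader be binary,
  mixed-binary, or continuous. Then deciding whether some menu has value
  at least~$\omega$ belongs to NP. For games with $X=\Delta$, the
  optimistic problem~\eqref{eq:M} can be solved in polynomial time.
\end{theorem}

\begin{proof}
  Keeping for each scenario only the entry selected by the follower does
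  not change the value of a menu. So we may assume that there are $|\U|$
  entries, not necessarily distinct. We guess their binary variables.
  For each entry~$x$ and each scenario~$c$, we also guess an optimal
  basis of the follower's problem for the lexicographic objective
  $(c,d)$ in the optimistic setting and $(c,-d)$ in the pessimistic
  setting. Dual feasibility of this basis does not depend on~$x$, and
  the basic solution is an affine function of~$x$. Finally, we guess for
  each scenario which entries are optimal for the follower and which of
  them he selects. That these guesses are correct and that the leader
  always receives at least~$\omega$ is a system of polynomially many
  linear inequalities, some of them strict, in the continuous variables.
  It can be checked in polynomial time.

  For a game, we use variables $x^c\in\Delta$ and $y^c\in Y(x^c)$ for
  each scenario $c=(\theta,\alpha)$. We maximize~$\omega$ subject to
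  $d^\top y^c\ge\omega$ and
  \[
    c^\top y^c\ge\sum_ix_i^{c'}\max_l\,(\alpha_{il}+\theta\alpha'_{il})
    \qquad\text{for all }c,c'\in\U\;.
  \]
  These constraints say that $y^c$ is an optimal response to the menu
  $\{x^{c'}\mid c'\in\U\}$, and they are linear.
\end{proof}

\section{Conclusion}

If the leader takes a single decision, interval uncertainty can move a
bilevel problem one level up in the polynomial hierarchy~\cite{bhh}. We
have seen that there is no such limit once she may let the follower
choose among several decisions. One uncertain coefficient then leads to
EXP-completeness for a binary leader and to undecidability for a
continuous or randomizing leader, while discrete uncertainty keeps the
problem in NP. Since the uncertainty sets in all our reductions are
segments, replacing two scenarios by their convex hull can turn a
problem in NP into an undecidable one.

In particular, the loss incurred by solving~\eqref{eq:R} instead
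of~\eqref{eq:M} cannot be computed in general. By
Theorems~\ref{thm:mixed} and~\ref{thm:cont}, neither limiting the size
of the menu nor discretizing the interval admits a computable error
bound tending to zero. Theorem~\ref{thm:random}, on the other hand, only
concerns the exact optimal value and does not exclude approximation
algorithms for a randomizing leader. We have also made no attempt to
keep the number of actions small, and it remains open how small a game
must be for its optimal menus to become computable.

\end{document}
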